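# Note on branch and bound for max-linear objective functions over arbitrary feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study branch and bound methods for minimizing $\max\{c^1x,c^2x\}$ over a set $S\subseteq\{0,1\}^n$ which form subproblems by fixing variables and discard them by Lagrangean bounds. For *every* $S$ there are integer cost vectors, in general of mixed signs, for which such a proof of optimality needs at least $|S|\,2^{-O(\sqrt n)}$ subproblems. More precisely, it needs at least $|S|\,2^{-O(\sqrt{\nu\lambda\log\lambda})}$, where $\nu=\log|S|$ and $\lambda=\log(4n/\nu)$. This is $|S|^{1-o(1)}$ whenever $|S|=n^{\omega(\log\log n)}$.

If a problem may be split into many subproblems at once, there are sets which attain the first bound up to the constant in the exponent, and the second up to a factor $O(\sqrt{\log\lambda})$ in the exponent. The worst-case number for the $m\times m$ assignment problem is then $m!\,2^{-m^{1/2+o(1)}}$. For binary branching we construct sets on which a factor $n^{\Omega(\log n)}$ over enumeration can always be saved.

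## 1. Introduction

Let $S\subseteq\{0,1\}^n$ be a set of at least two feasible solutions, and let $c^1,c^2$ be integer row vectors. The *max-linear combinatorial optimization (MLCO) problem* with two cost functions asks for

$$z^*:=\min_{x\in S}f(x),\qquad\text{where } f(x):=\max\{c^1x,c^2x\}.\tag{1.1}$$

Chung, Hamacher, Maffioli and Murty [4] proved that this problem is NP-hard already for $S=\{0,1\}^n$. For sets over which one linear function is easy to minimize, they proposed branching on variables together with the bounds

$$L(Y):=\max_{q=1,2}\ \min_{x\in Y}c^qx,\qquad L_1(Y):=\max_{0\le\pi\le1}\ \min_{x\in Y}\,(\pi c^1+(1-\pi)c^2)x .\tag{1.2}$$

We ask how much this approach can gain over complete enumeration if both the structure of $S$ and the branching rule are as favourable as possible.

By the minimax theorem, the Lagrangean bound $L_1(Y)$ is the minimum of $f$ over the convex hull of $Y$. It is therefore at least as strong as $L(Y)$ and as the bound from any linear relaxation of $Y$. (The inequality between $L_1$ and the LP bound $L_2$ in (4.7) of [4] should be reversed.)

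A *subcube* is obtained from $\{0,1\}^n$ by fixing some variables. A *subproblem* is a nonempty intersection of $S$ with a subcube. A *certificate* is a family of subproblems $Y$, all satisfying $L_1(Y)\ge z^*$, whose union is $S$. The subproblems discarded during a complete run of branch and bound form a certificate, whatever the branching rule, the search order and the upper bounds. Variable fixing by reduced costs or probing is counted here as discarding a subproblem.

Let $\beta(S)$ be the least number such that every pair $c^1,c^2$ has a certificate with at most $\beta(S)$ members. Define $\tau(S)$ in the same way, but require the certificate to consist of the nonempty leaves of a binary tree which branches on one variable at a time. Clearly

$$\beta(S)\le\tau(S)\le|S|.$$

Exponential lower bounds for branching on variables go back to Jeroslow [13] and Chvátal [5]. Dadush and Tiwari [6], Dey et al. [7], Dey and Shah [8], and Gläser and Pfetsch [10] prove lower bounds for LP-based methods that may branch on general disjunctions, which we do not allow. Buchheim [2] gives lower bounds for robust problems whose feasible set is accessible only through an oracle. Each of these results concerns particular families of problems. We know of no earlier bound of this kind which holds for every feasible set.

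All logarithms written $\log$ are to base 2, and we put

$$\nu:=\log|S|,\qquad \lambda:=\log(4n/\nu)\ge2 .\tag{1.3}$$

In Section 2 we prove that $\beta(S)\ge|S|\,2^{-O(\sqrt{\nu\lambda\log\lambda})}$ for every $S$. Section 3 gives sets with $\beta(S)\le|S|\,2^{-\Omega(\sqrt{\nu\lambda})}$ and treats the assignment problem, which is the first application named in [4]. In particular, the largest possible saving $|S|/\beta(S)$ in dimension $n$ is $2^{\Theta(\sqrt n)}$. Section 4 shows that even $|S|/\tau(S)$ can be superpolynomial.

## 2. A lower bound for every feasible set

A solution is *efficient* if no other solution is at least as good in both cost functions and better in one.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. For every $S\subseteq\{0,1\}^n$ with $|S|\ge2$ there are integer vectors $c^1,c^2$, with entries of $O(n)$ bits, for which every certificate has at least*

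$$|S|\,2^{-C\sqrt{\nu\lambda\log\lambda}}\tag{2.1}$$

*members and every $x\in S$ is efficient. If all vectors of $S$ have the same number of ones, the costs can be chosen positive.*

Since $\nu=4n2^{-\lambda}$, we have $\nu\lambda\log\lambda=O(n)$. Thus $\beta(S)\ge|S|\,2^{-O(\sqrt n)}$ for all $S$. Since $\lambda\le\log 4n$, we also have $\beta(S)=|S|^{1-o(1)}$ whenever $|S|=n^{\omega(\log\log n)}$. Restricting the search to efficient solutions, as suggested in Section 3 of [4], removes nothing in these instances.

The proof uses three lemmas. The first reduces the theorem to finding small weights which have few minimizers in all subcubes simultaneously. Its nearly opposite cost vectors are modelled on the NP-hardness proof in [4].

**Lemma 2.2.** *Let $X$ be a nonempty subset of $S$ whose vectors have exactly $h\ge1$ ones, and let $w\in\{1,\dots,W\}^n$. Suppose that for every subcube $Q$, at most $K$ points minimize $wx$ over $X\cap Q$. Then there are costs of $O(n+\log W)$ bits for which every certificate has at least $|X|/(nWK)$ members and every solution is efficient.*

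**Proof.** Choose $t$ such that $X_t:=\{x\in X: wx=t\}$ has at least $|X|/(nW)$ points. With $\mathbf 1$ denoting the all-ones vector, set

$$a:=2^n(hw-t\mathbf 1)+(1,2,4,\dots,2^{n-1}),$$

$$c^1:=(n+1)a-\mathbf 1,\qquad c^2:=-(n+1)a-\mathbf 1 .$$

Every nonzero $v\in\{0,\pm1\}^n$ satisfies $av\not\equiv0\pmod{2^n}$. Hence $c^1v$ and $c^2v$ have opposite signs, and all solutions are efficient. Moreover $f(x)=(n+1)|ax|-\mathbf 1x$ is nonnegative on $\{0,1\}^n$, so $z^*\ge0$.

For $x\in X$ we have $ax>0$ if $wx\ge t$, and $ax<0$ otherwise. Suppose that $S\cap Q$ contains a point of $X_t$ and a point of $X$ of smaller weight. The segment between them contains a point $v$ with $av=0$ and $\mathbf 1v=h$. Therefore

$$L_1(S\cap Q)\le f(v)=-h\le z^*-1.\tag{2.2}$$

Consequently, if $S\cap Q$ belongs to a certificate, all points of $X_t\cap Q$ minimize $wx$ over $X\cap Q$. Each member thus covers at most $K$ points of $X_t$. □

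By (2.2), the lemma remains true if the bounds are rounded up to integers.

The next lemma is a higher-dimensional form of the isolation lemma of Mulmuley, Vazirani and Vazirani [16], which is the case $d=1$. Dimension always means affine dimension.

**Lemma 2.3.** *Let $Y\subseteq\{0,1\}^n$ be nonempty, let $d\ge1$ be an integer, and let $w$ be uniform in $\{1,\dots,W\}^n$. The set of minimizers of $wx$ over $Y$ has dimension at least $d$ with probability at most $(n/W)^d$.*

**Proof.** If the dimension is at least $d$, the projection of the minimizers onto some set $I$ of $d$ coordinates has dimension $d$. Fix $I$ and the weights outside $I$. Let $w\ne w'$ be two completions for which this happens.

If $x$ is a minimizer for $w$ and $x'$ is one for $w'$, then $(w-w')x\le(w-w')x'$. Since $w-w'$ is supported on $I$, the convex hulls of the two projections have disjoint interiors. Each is a full-dimensional lattice polytope in $[0,1]^I$ and so has volume at least $1/d!$. Hence at most $d!$ of the $W^d$ completions are of this kind. Summing over $I$ gives the bound $\binom nd d!/W^d\le(n/W)^d$. □

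Weights which behave well on many faces also occur in the derandomization of the isolation lemma for special polytopes (see Gurjar et al. [11]). For arbitrary $S$, a union bound over all $3^n$ subcubes already gives the loss $2^{O(\sqrt n)}$. This says nothing about small sets $S$. We shall instead apply Lemma 2.3 only to subcubes with short descriptions, and deduce a bound for all the others.

For points $x^1,\dots,x^j$, not necessarily distinct, and a set $E$ of coordinates, let $Q(x^1,\dots,x^j;E)$ be the following subcube. It fixes exactly those coordinates outside $E$ on which the $j$ points agree, each at its common value.

**Lemma 2.4.** *Let $M\subseteq\{0,1\}^n$ be nonempty, and let $k\ge1$ and $1\le r\le n$ be integers. Suppose that*

$$\dim\big(M\cap Q(x^1,\dots,x^j;E)\big)<kj\tag{2.3}$$

*whenever $j\ge1$, $x^1,\dots,x^j\in M$ and $|E|\le rj$. Put $\Lambda:=\ln(8n/r)$ and $\Gamma:=2e(4\Lambda+1)$. Then*

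$$\log|M|\le 2k+4k\log(2n/r)\log\Gamma .$$

**Proof.** We claim that every $Y\subseteq M$ of dimension $d\ge2k$ has a subset of dimension less than $d/2$ with at least $\Gamma^{-4k}|Y|$ points. To prove this we count the possible sums of a sample, as is done in coin weighing (Erdős and Rényi [9]).

Let $j:=\lfloor d/(2k)\rfloor$, so that $j\ge d/(4k)$. Let $p_i$ be the fraction of points of $Y$ with $x_i=1$. Complementing coordinates affects neither the hypothesis nor the claim, so we may assume $p_i\le1/2$ for all $i$. Call coordinate $i$ *rare* if $jp_i\le\Lambda$, and *frequent* otherwise. Since $\dim Y=d$, there is a set $B$ of at most $d$ rare coordinates such that, on $Y$, every rare coordinate is an affine function of those in $B$.

Draw $x^1,\dots,x^j$ independently and uniformly from $Y$, and let $Z:=x^1+\dots+x^j$. Let $E$ be the set of frequent coordinates on which the sample points agree. The expectation of $|E|$ is at most $2ne^{-\Lambda}=r/4$, and that of $\sum_{i\in B}Z_i$ is at most $d\Lambda$. By Markov's inequality, with probability at least $1/2$ we have

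$$|E|\le r\qquad\text{and}\qquad\sum_{i\in B}Z_i\le4d\Lambda.\tag{2.4}$$

The subcube $Q(x^1,\dots,x^j;E)$ fixes precisely the rare coordinates with $Z_i\in\{0,j\}$, at the values $Z_i/j$. By the choice of $B$, it is determined by $(Z_i)_{i\in B}$. Under (2.4) the number of possibilities for this vector is at most

$$\binom{\lfloor4d\Lambda\rfloor+d}{d}\le\big(e(4\Lambda+1)\big)^d .$$

So some subcube $Q$ arises, together with (2.4), with probability at least $\Gamma^{-d}$. Whenever it arises it contains the whole sample. Hence

$$\big(|Y\cap Q|/|Y|\big)^j\ge\Gamma^{-d},$$

which gives $|Y\cap Q|\ge\Gamma^{-4k}|Y|$. By (2.3), $\dim(Y\cap Q)<kj\le d/2$. This proves the claim.

Now use (2.3) with $j=\lceil n/r\rceil$ and $E=\{1,\dots,n\}$. It shows that $\dim M<2kn/r$. After at most $\log(2n/r)$ applications of the claim we reach a set of dimension less than $2k$. The points of such a set are determined by fewer than $2k$ coordinates, so there are at most $2^{2k}$ of them. □

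**Proof of Theorem 2.1.** Classify the nonzero vectors of $S$ by their number of ones, and let $X$ be a largest class. Then $|X|\ge|S|/(2n)$. Write $\mu:=\lambda\log\lambda$, and set

$$r:=\lceil\nu^2/n\rceil,\qquad D:=\nu+r\log(en/r)+2,$$

$$k:=\big\lceil\sqrt{\nu/\mu}\,\big\rceil,\qquad b:=\lceil D/k\rceil,\qquad W:=n2^b .$$

Note that $1\le r\le n$ and $\log W=O(n)$.

For each $j\ge1$, the number of subcubes $Q(x^1,\dots,x^j;E)$ with $x^1,\dots,x^j\in X$ and $|E|\le rj$ is at most

$$|S|^j(en/r)^{rj}=2^{(D-2)j}.$$

Let $w$ be uniform in $\{1,\dots,W\}^n$. For one such subcube $Q$, Lemma 2.3 shows that the minimizers of $wx$ over $X\cap Q$ have dimension at least $kj$ with probability at most $2^{-bkj}\le2^{-Dj}$. Since $\sum_{j\ge1}4^{-j}<1$, we can fix $w$ for which none of these events occurs.

Let $Q_0$ be an arbitrary subcube meeting $X$, and let $M$ be the set of minimizers of $wx$ over $X\cap Q_0$. We verify (2.3). Let $x^1,\dots,x^j\in M$ and $|E|\le rj$. Deleting from $E$ the coordinates fixed in $Q_0$ does not change the set in (2.3), so we may assume that there are none. Then $Q:=Q(x^1,\dots,x^j;E)$ lies in $Q_0$ and meets $M$. The minimizers over $X\cap Q$ are therefore exactly the points of $M\cap Q$, and (2.3) holds by the choice of $w$.

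Since $n/r\le(n/\nu)^2\le2^{2\lambda}$, Lemma 2.4 gives $\log|M|=O(k\mu)$. By Lemma 2.2 there are costs for which every certificate has at least $|S|\,2^{-R}$ members, where

$$R=1+3\log n+b+O(k\mu).\tag{2.5}$$

If $\nu\le\mu$, then (2.1) is at most 1 for $C\ge1$, and the bound is trivial. Let $\nu>\mu$. Then $k=\Theta(\sqrt{\nu/\mu})$, and

$$\log n\le\lambda+\log\nu=O(\sqrt{\nu\mu})=O(\nu).$$

We also have $r\log(en/r)=O(\nu)$. For $r=1$ this follows from the last display. For $r\ge2$ it follows from $r\le2\nu^2/n$ and $\log(en/r)=O(n/\nu)$. Thus $D=O(\nu)$, and every term of (2.5) is $O(\sqrt{\nu\mu})$.

Finally, suppose that all vectors of $S$ have the same number of ones. Adding the same multiple of $\mathbf 1$ to $c^1$ and $c^2$ then shifts all objective values and all bounds by one constant. So the costs can be made positive. □

For matroids the loss is only polynomial.

**Corollary 2.5.** *If $S$ is the set of bases of a matroid on $n$ elements, then $\beta(S)\ge|S|/n^2$.*

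**Proof.** Take $w=(1,2,\dots,n)$. A subproblem corresponds to the set of bases of a minor. Since the weights are distinct, it has a unique base of minimum weight. Apply Lemma 2.2 with $X=S$, $W=n$ and $K=1$. □

Other kinds of branching can be treated as well. Let $\mathcal F$ be any family of subsets of $S$ chosen before the costs, and put $b:=\lceil\sqrt{\log|\mathcal F|}\,\rceil+1$. With $X$ as in the proof of Theorem 2.1, Lemma 2.3 gives weights of size at most $n2^b$ whose minimizers over $X\cap Y$ have dimension less than $b$ for every $Y\in\mathcal F$. The proof of Lemma 2.2 then gives costs for which any certificate drawn from $\mathcal F$ has at least $|S|/(2n^34^b)$ members. For example, if branching on $x_i=x_j$ versus $x_i\ne x_j$ is also allowed, then $|\mathcal F|\le(2n+2)^n$. At least $|S|\,2^{-O(\sqrt{n\log n})}$ subproblems are still needed.

## 3. Sharpness of the bound

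We now look for sets on which something can be saved for *all* pairs of cost vectors. For $q\in\{1,2\}$ and real $t$, say that a set $Y$ is *cut* by $(q,t)$ if

$$\min_{x\in Y}c^qx<t\le\max_{x\in Y}c^qx .$$

On a factor of a Cartesian product we use the corresponding parts of the cost vectors.

**Lemma 3.1.** *Let $S=S_1\times\dots\times S_d$, and let $c^1,c^2$ be given. Suppose that each $S_i$ has a partition into at most $\rho|S_i|$ subproblems such that, for every $(q,t)$, the parts cut by $(q,t)$ contain at most $\varepsilon|S_i|$ points in total. Then $S$ has a partition into at most*

$$(\rho^d+2d\varepsilon)|S|$$

*subproblems $Y$ with $L(Y)\ge z^*$. If the given partitions come from binary trees, so does this one.*

**Proof.** There are at most $\rho^d|S|$ products $Y=Y_1\times\dots\times Y_d$ of parts. Keep those with $L(Y)\ge z^*$, and split the others into single points. It suffices to show that a uniform point of $S$ lies in a product of the second kind with probability at most $2d\varepsilon$.

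Suppose that $L(Y)<z^*$. Both cost functions then have minimum less than $z^*$ on $Y$, while $f\ge z^*$ on $Y$. So $Y$ is cut by $(q,z^*)$ for some $q$. Put

$$\sigma_i:=\sum_{l\le i}\max_{x\in Y_l}c^qx+\sum_{l>i}\min_{x\in Y_l}c^qx,\qquad i=0,\dots,d .$$

Then $\sigma_0<z^*\le\sigma_d$, so $\sigma_{i-1}<z^*\le\sigma_i$ for some $i$. This says that $Y_i$ is cut by $(q,t)$, where $t$ is determined by $q$, $i$ and the parts $Y_l$ with $l\ne i$. The parts containing a uniform point are independent. Hence this event has probability at most $\varepsilon$ for each of the $2d$ choices of $q$ and $i$.

For the last statement, branch in the factors one after another. □

We use a simple case of the partitions with low crossing number known from range searching (see Chazelle and Welzl [3]).

**Lemma 3.2.** *Let $g$ be a positive integer and let $|Y|\ge g^2$. Then $Y$ can be partitioned into $g^2$ sets, called boxes, whose sizes differ by at most one, such that the boxes cut by any $(q,t)$ contain at most $2|Y|/g$ points.*

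**Proof.** Prescribe the sizes of the boxes. Sort $Y$ by $c^1$ and divide it into $g$ consecutive strips, each having the total size of its $g$ boxes. Sort each strip by $c^2$ and divide it into these boxes consecutively. A pair $(1,t)$ cuts at most one strip, and a pair $(2,t)$ cuts at most one box in each strip. In both cases at most $g$ boxes are cut, and each has at most $2|Y|/g^2$ points. □

**Theorem 3.3.** *For all integers $s\ge2$ and $d\ge6$ there is a set $S\subseteq\{0,1\}^n$ with $\nu=\Theta(d^2\log s)$ and $n=\Theta(s^2\nu)$ such that*

$$\beta(S)\le|S|\,s^{-d/5}=|S|\,2^{-\Omega(\sqrt{\nu\lambda})}.$$

*The certificates are partitions of $S$ and use only the bound $L$.*

**Proof.** Let $A:=s^{2d+1}$ and $m:=\lfloor4s(s+1)\ln A\rfloor+1$. We first find a set $S_0\subseteq\{0,1\}^m$ of $A$ points in which any $s$ points form a subproblem. Such a set is a frameproof code (Boneh and Shaw [1]), and the following construction is standard.

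Draw $A$ vectors whose entries are independently equal to 1 with probability $1/s$. Fix one vector and $s$ others. A given coordinate is 1 in the first and 0 in all the others with probability $s^{-1}(1-1/s)^s\ge1/(4s)$. Since $A^{s+1}e^{-m/(4s)}<1$, there is an outcome in which such a coordinate exists for every choice of one vector and $s$ others. The vectors are then distinct, and the smallest subcube containing $s$ of them contains no further one.

Let $S:=S_0^d$. Then $\nu=d(2d+1)\log s$ and $n=dm=\Theta(s^2\nu)$, so $\lambda=\Theta(\log s)$.

Given the costs, apply Lemma 3.2 to each factor with $g=s^d$. Every box has $s$ points and hence is a subproblem. Lemma 3.1, with $\rho=1/s$ and $\varepsilon=2s^{-d}$, gives a certificate with at most $(4d+1)s^{-d}|S|$ members. Finally, $4d+1\le2^{4d/5}$ for $d\ge6$. □

For $s=2$ we have $n=\Theta(d^2)$, and the intermediate dimensions are reached by adding zero coordinates. Together with Theorem 2.1 this gives

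$$\max_{S\subseteq\{0,1\}^n}\ |S|/\beta(S)=2^{\Theta(\sqrt n)}.\tag{3.1}$$

For general $s$, the theorem shows that the exponent in (2.1) can be lowered by at most a factor $O(\sqrt{\log\lambda})$.

We do not claim that a linear function can be minimized over these sets in polynomial time. The same kind of saving occurs, however, for a totally unimodular system.

**Theorem 3.4.** *Let $S$ be the set of $m\times m$ permutation matrices. Then, as $m\to\infty$,*

$$m!\,2^{-O(\sqrt m\,\log m\,\sqrt{\log\log m})}\le\beta(S)\le m!\,2^{-\Omega(\sqrt m)}.$$

*The lower bound holds with positive costs.*

**Proof.** The lower bound is Theorem 2.1 with $n=m^2$, $\nu=\Theta(m\log m)$ and $\lambda=\Theta(\log m)$.

For the upper bound we use a result of Kane, Lovett and Rao [14, Theorem 1.8]: any set of more than $4\cdot2^{-s/2}s!$ permutations of $s$ elements contains two whose quotient has exactly one nontrivial cycle. Call two such permutations *adjacent*. They form a subproblem, because the union of the two matchings contains no other perfect matching.

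Divide the rows into $d:=\lfloor\sqrt m\rfloor$ groups, each with at least $d$ rows. Partition $S$ according to the set of columns assigned to each group. Each class is obtained by fixing variables to 0, and it is a product of $d$ smaller assignment problems. The optimum in each class is at least $z^*$, so certificates for the classes combine to a certificate for $S$.

Consider a factor with $s\ge d$ rows. Apply Lemma 3.2 to it with $g:=\lfloor2^{d/4}/3\rfloor$. In each box choose a maximal family of disjoint adjacent pairs. The total number of unpaired points is at most

$$g^2\cdot4\cdot2^{-s/2}s!\le\tfrac49\,s! .$$

The pairs and the unpaired points therefore form at most $\frac{13}{18}s!$ subproblems. A pair can be cut only if its box is cut. So Lemma 3.1 applies to every class with $\rho=13/18$ and $\varepsilon=2/g$. Summing over the classes gives

$$\beta(S)\le\big((13/18)^d+4d/g\big)\,m!=m!\,2^{-\Omega(\sqrt m)}.\qquad\square$$

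## 4. Binary branching

The partitions of Section 3 need not come from binary trees. In view of Corollary 2.5, one might expect that binary branching never saves more than a polynomial factor in the worst case. This is false.

**Theorem 4.1.** *For infinitely many $n$ there is a set $S\subseteq\{0,1\}^n$ with $\tau(S)\le|S|\,n^{-\Omega(\log n)}$. The trees use only the bound $L$.*

**Proof.** Let $\ell$ be large, $m:=2^\ell-1$ and $\theta:=2^{-\ell^2/5}$. The binary BCH code of designed distance $2\ell+1$ gives a linear map $H:\mathbb F_2^m\to\mathbb F_2^{\ell^2}$ whose kernel $\mathcal C$ has no nonzero word with at most $2\ell$ ones (see MacWilliams and Sloane [15]). Put

$$S_0:=\{(y,Hy):y\in\{0,1\}^m\}\subseteq\{0,1\}^{m+\ell^2}.$$

We show that for any costs some binary tree partitions $S_0$ as required in Lemma 3.1, with

$$\rho=1-2^{-4\ell},\qquad\varepsilon=3\theta.\tag{4.1}$$

Let $\hat c^q$ be the part of $c^q$ belonging to $y$. We first find a short signed codeword of small cost, using symmetrization in the manner of Halász [12].

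*Step 1: a scale for each cost function.* Let $y$ be uniform in $\{0,1\}^m$, and let $y'$ be uniform in the coset of $\mathcal C$ containing $y$. The integer vector $z:=y-y'$ has a uniform codeword as its support, and its signs are independent and uniform. For a positive integer $g$ define

$$\gamma_q(g):=\Pr\big[\lfloor\hat c^qy/g\rfloor=\lfloor\hat c^qy'/g\rfloor\big].$$

For large $g$ the floors take at most two values, so $\gamma_q(g)\ge1/2$. Let $g_q$ be the least positive integer with $\gamma_q(g_q)>\theta^2$.

Let $u\in\{0,\pm1\}^m$ have as its support a codeword $B$ with $|B|\le4\ell$. We claim that

$$\Pr\big[|\hat c^qz-\hat c^qu|<g_q\big]\ge2^{-8\ell}\theta^2.\tag{4.2}$$

Given the coset, $y$ and $y'$ are independent and identically distributed. By the Cauchy–Schwarz inequality, requiring also that they agree on $B$ lowers their collision probability by a factor of at most $2^{|B|}$. So with probability at least $2^{-|B|}\theta^2$, the vector $z$ vanishes on $B$ and $|\hat c^qz|<g_q$. Adding $u$ maps these values of $z$ injectively to possible values of $z$, and multiplies their probabilities by $2^{-|B|}$. This proves (4.2).

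*Step 2: a signed codeword below both scales.* Among the 0-1 vectors with exactly $2\ell$ ones, choose a largest family $\mathcal A$ on which $H$ is constant. Then

$$|\mathcal A|\ge\binom m{2\ell}2^{-\ell^2}=2^{\ell^2-O(\ell\log\ell)}.$$

Fix $\omega_0\in\mathcal A$. Inequality (4.2) holds for $u=\omega-\omega_0$ whenever $\omega\in\mathcal A$. Choose one $\omega$ for each value taken by $\lfloor\hat c^q(\omega-\omega_0)/g_q\rfloor$. At most three of the corresponding events in (4.2) can occur together. Hence there are at most $3\cdot2^{8\ell}\theta^{-2}$ such values.

The number of pairs of values for $q=1,2$ is thus at most $9\cdot2^{16\ell+4\ell^2/5}$. For large $\ell$ this is less than $|\mathcal A|$, so two distinct members of $\mathcal A$ give the same pair. Their difference $u$ satisfies

$$|\hat c^qu|\le g_q-1,\qquad q=1,2,$$

and its support $B$ is a nonzero codeword with $|B|\le4\ell$.

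*Step 3: the tree.* Branch on all coordinates of $Hy$ and on all $y_i$ with $i\notin B$. No other nonzero codeword is contained in $B$, since it or its complement in $B$ would be a nonzero codeword with at most $2\ell$ ones. So each nonempty node now consists of two points, which differ exactly on $B$. Keep the node if their difference is $\pm u$, and otherwise split it. The kept pairs contain a fraction $2^{1-|B|}$ of $S_0$. The tree therefore has $(1-2^{-|B|})|S_0|\le\rho|S_0|$ nonempty leaves.

Consider $(q,t)$ and put $g:=g_q-1$. If $g=0$, no leaf is cut. Otherwise both points of a cut pair have cost in $[t-g,t+g)$. Within one coset of $\mathcal C$ the cost of $Hy$ is constant, so $\lfloor\hat c^qy/g\rfloor$ takes at most three values on such points. Each value has probability at most the square root of the collision probability in that coset. Averaging over the cosets and using Jensen's inequality, we find that the fraction of points in cut leaves is at most $3\sqrt{\gamma_q(g)}$. By the minimality of $g_q$ this is at most $3\theta$, which proves (4.1).

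Finally take $S:=S_0^d$ with $d:=\ell^22^{4\ell}$. Then $n=d(m+\ell^2)=2^{\Theta(\ell)}$, and Lemma 3.1 gives

$$\tau(S)\le\big(e^{-\ell^2}+6d\theta\big)|S|=2^{-\Omega(\ell^2)}|S|.\qquad\square$$

Two gaps remain. The largest value of $|S|/\tau(S)$ lies between $n^{\Omega(\log n)}$ and $2^{O(\sqrt n)}$, and we have not determined it. We also do not know whether the factor $\log\lambda$ can be removed from (2.1). If it can, then along any sequence of feasible sets, $\beta(S)$ is polynomial in $n$ exactly when $|S|$ is.
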